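# Worst-case entropy and contraction rates for piece-wise smooth regression with many change-points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the metric entropy of a bounded function class with entropy at most $\varepsilon^{-1/\beta}$ can grow when up to $m$ of its members are joined at unknown change-points. For convex classes the worst-case factor is of order $m^{1+1/(2\beta)}$, $m^{1/\beta}$, $m\log^{3/2}m$ or $m$, according as $\beta\le1/2$, $1/2<\beta<1$, $\beta=1$ or $\beta>1$. We also find the factor for arbitrary classes and for classes with a linear sieve of regularity $\beta$, and we obtain the corresponding worst-case minimax and posterior contraction rates in Gaussian regression.

*MSC:* 62G08, 62G20, 41A46

*Keywords:* Change-point; Piece-wise smooth; Metric entropy; Lower bound; Posterior contraction rate

## 1. Introduction

The regression model
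$$y_i=s_0(t_i)+\sigma z_i,\qquad t_i=\frac{i}{n+1},\quad i=1,\dots,n,\tag{1}$$
with known $\sigma>0$ and independent standard Gaussian $z_i$, is called piece-wise smooth when $s_0$ belongs to
$$\mathcal S(\delta):=\Big\{\sum_{j=0}^p s_j(t)\mathbf 1(\tau_j<t\le\tau_{j+1}):p\ge0,\ \tau_0=0,\ \tau_{p+1}=1,\ \tau_{j+1}-\tau_j\ge\delta,\ s_j\in\mathcal S\Big\}$$
for a class $\mathcal S$ of smooth functions on $[0,1]$. Throughout, $0<\delta\le1/2$, and $m:=\lfloor1/\delta\rfloor$ is the largest possible number of pieces. Let $\|s\|_n^2:=n^{-1}\sum_i s^2(t_i)$, and let $N(\varepsilon,K,\|\cdot\|)$ be the least number of closed $\varepsilon$-balls, with arbitrary centres, that cover $K$.

In their study of sieve priors for (1), Yi and Wang (2017, Theorem 2.1) gave the bound
$$\log N(\varepsilon,\mathcal S(\delta),\|\cdot\|_2)\le\frac2\delta\log N\Big(\frac{\delta\varepsilon}2,\mathcal S,\|\cdot\|_2\Big)+\frac2\delta\log\varepsilon^{-1}+C.\tag{2}$$
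They used it to compare the smooth and piece-wise smooth models for fixed $\delta$; see Batenkov et al. (2015) for the case of $C^k$ pieces. The bound pays for the pieces twice: the entropy is multiplied by $2/\delta$, and the radius is divided by $2/\delta$. If $\mathcal S$ has entropy $\varepsilon^{-1/\beta}$, the leading term of (2) exceeds this by a factor of order $m^{1+1/\beta}$.

The best general bounds that we know of are due to Lauer (2020), who works with empirical norms. Apart from a term counting partitions, his Lemma 1 gives the factor $m^{1+1/(2\beta)}$. His Lemma 2 gives the factor $m$, but it requires the entropy bound on $\mathcal S$ to hold uniformly over all designs. We ask what the true factor is when, as in (2), the entropy of $\mathcal S$ is known only in the norm of interest.

This paper makes two contributions.

1. We find the worst-case factor, up to constants depending only on $\beta$, for three types of bounded classes. Lauer's first factor is optimal for arbitrary classes. For convex classes it can be improved exactly when $\beta>1/2$. The first payment in (2) then suffices if $\beta>1$, the second suffices if $1/2<\beta<1$, and neither suffices alone at $\beta=1$.
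2. We find the worst-case minimax and posterior contraction rates for the same types, with $m$ allowed to grow with $n$.

The main tool is a Bessel inequality for entropy numbers. Its proof adapts the recursive noise construction and the packing argument that Hardt and Talwar (2010) developed for differential privacy. We combine them with the slicing theorem of Klartag and Lehec (2025) and with a dimension reduction in the manner of Milman and Pisier (1987).

Section 2 contains the assumptions and the entropy bounds, and Section 3 gives the rates. Section 4 comments on the scope of the results. Proofs are deferred to Section 5.

## 2. Metric entropy of the model with many pieces

Fix $\beta>0$. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Constants depend only on $\beta$, and also on $\sigma$ in statements about (1).

Let $\|\cdot\|$ be $\|\cdot\|_2$ or $\|\cdot\|_n$. By a *class* we mean a nonempty set of continuous functions from $[0,1]$ to $[-1,1]$. We consider three types.

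- **Type I (arbitrary).** $\log N(\varepsilon,\mathcal S,\|\cdot\|)\le\varepsilon^{-1/\beta}$ for all $\varepsilon>0$.
- **Type II (convex).** $\mathcal S$ is of type I and convex.
- **Type III (linear sieve).** $\mathcal S$ is of type I, and there are linear spaces $V_1\subset V_2\subset\cdots$ with $\dim V_k\le k$ such that each $s\in\mathcal S$ is within $k^{-\beta}$ of $V_k$.

Type III is a uniform, linear version of the sieve regularity of Yi and Wang (2017). Put $L:=\log_2(2m)$ and define $\Lambda(m)$ by the following table.

| Type | $\beta<1/2$ | $\beta=1/2$ | $1/2<\beta<1$ | $\beta=1$ | $\beta>1$ |
|---|---|---|---|---|---|
| I | $m^{1+1/(2\beta)}$ | $m^2$ | $m^{1+1/(2\beta)}$ | $m^{3/2}$ | $m^{1+1/(2\beta)}$ |
| II | $m^{1+1/(2\beta)}$ | $m^2$ | $m^{1/\beta}$ | $mL^{3/2}$ | $m$ |
| III | $m^{1/(2\beta)}$ | $mL^2$ | $m$ | $m$ | $m$ |

**Theorem 2.1.** *Fix one of the three types.*

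*(a) If a class $\mathcal S$ is of this type w.r.t. $\|\cdot\|$, then for all $\delta$ and all $\varepsilon>0$,*
$$\log N(\varepsilon,\mathcal S(\delta),\|\cdot\|)\lesssim\Lambda(m)\,\varepsilon^{-1/\beta}.$$

*(b) There is $\varepsilon_0=\varepsilon_0(\beta)>0$ such that, for every $\delta$ and every $0<\varepsilon\le\varepsilon_0$, some class $\mathcal S\subset C^\infty[0,1]$ of this type w.r.t. $\|\cdot\|_2$ satisfies*
$$\log N(\varepsilon,\mathcal S(\delta),\|\cdot\|_2)\gtrsim\Lambda(m)\,\varepsilon^{-1/\beta}.$$

*(c) There is a single class $\mathcal S\subset C^\infty[0,1]$ of this type w.r.t. $\|\cdot\|_2$ such that, for every $\delta$,*
$$\limsup_{\varepsilon\to0}\varepsilon^{1/\beta}\log N(\varepsilon,\mathcal S(\delta),\|\cdot\|_2)\gtrsim\Lambda(m).$$

Thus every entry of the table is sharp, including the powers of the logarithm, and the factor $m^{1+1/\beta}$ given by (2) is not sharp for any $\beta$.

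Part (a) rests on a geometric inequality. The three types are defined in the same way for subsets $K$ of a real Hilbert space. For real $k\ge0$ put
$$e_k(K):=\inf\{\varepsilon>0:\log N(\varepsilon,K)\le k\},\qquad \psi(m):=(\Lambda(m)/m)^\beta.$$
A set of any of the three types has $e_k(K)\le k^{-\beta}$.

**Theorem 2.2.** *Let $P_1,\dots,P_m$ be mutually orthogonal projections of a Hilbert space, and let $K$ be a subset of one of the three types. For all $k\ge k_0(\beta)$,*
$$\Big(\sum_{j=1}^m e_k(P_jK)^2\Big)^{1/2}\lesssim\psi(m)\,k^{-\beta}.\tag{3}$$

For convex $K$ and $\beta>1$ the right side does not depend on $m$, as in Bessel's inequality for a single vector. By Theorem 2.1(b) and the proof of part (a), no such bound holds for all convex sets when $\beta\le1$.

## 3. Minimax and posterior contraction rates

Let $\mathcal D_n$ be the data in (1), $P^{(n)}_{s_0}$ their law, and $\Pi(\cdot|\mathcal D_n)$ the posterior under a prior $\Pi$. Define
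$$\varepsilon_n:=\min\Big\{1,\Big(\frac{\Lambda(m)}n\Big)^{\beta/(2\beta+1)}\Big\}.$$

**Theorem 3.1.** *Fix one of the three types.*

*(a) If a class $\mathcal S$ is of this type w.r.t. $\|\cdot\|_n$, there is a prior, depending only on $\mathcal S$ and $n$, such that for every $\delta$,*
$$\sup_{s_0\in\mathcal S(\delta)}P^{(n)}_{s_0}\int\|s-s_0\|_n^2\,d\Pi(s|\mathcal D_n)\lesssim\varepsilon_n^2.$$

*(b) There is $c=c(\beta,\sigma)>0$ with the following property. For every $\delta$ and every $n\ge n_0(\beta)$, there is a class $\mathcal S\subset C^\infty[0,1]$, of this type w.r.t. both $\|\cdot\|_n$ and $\|\cdot\|_2$, such that every prior satisfies*
$$\sup_{s_0\in\mathcal S(\delta)}P^{(n)}_{s_0}\Pi\big(\|s-s_0\|_n\ge c\varepsilon_n\,|\,\mathcal D_n\big)\ge c,$$
*and every estimator $\hat s$ satisfies $\sup_{s_0\in\mathcal S(\delta)}P^{(n)}_{s_0}(\|\hat s-s_0\|_n\ge c\varepsilon_n)\ge c$.*

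Applying Jensen's inequality to the posterior mean, we obtain for $n\ge n_0$
$$\sup_{\mathcal S}\ \inf_{\hat s}\ \sup_{s_0\in\mathcal S(\delta)}P^{(n)}_{s_0}\|\hat s-s_0\|_n^2\asymp\varepsilon_n^2,$$
where $\mathcal S$ ranges over the classes of the given type w.r.t. $\|\cdot\|_n$. This worst-case risk tends to zero if and only if $\Lambda(m)=o(n)$. For convex classes the condition reads $m=o(n^\beta)$ when $1/2\le\beta<1$, $m=o(n/\log^{3/2}n)$ when $\beta=1$, and $m=o(n)$ when $\beta>1$.

## 4. Discussion

Theorem 2.2 does not require the pieces to be intervals. It applies to any partition of a measure space, such as the cells of a regression tree. Only the count of partitions in Section 5.2 uses the geometry of $[0,1]$.

Our lower bounds concern the worst class of each type. Particular classes can be cheaper, for example those covered by Lauer's uniform entropy assumption. The class in Theorem 3.1(b) depends on $n$ and $\delta$, whereas the class in Theorem 2.1(c) is fixed.

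Theorem 3.1(b) applies to every prior, and hence to sieve priors. The prior in part (a) is built from nets, and we do not claim that the sieve prior of Yi and Wang (2017) attains the same dependence on $m$. Inference on the number and locations of the change-points is not considered here.

## 5. Proofs

We write $|\cdot|$ for a Hilbert norm, $B$ for its unit ball and $Q_E$ for the orthogonal projection onto $E$. Linear contractions do not increase $e_k$, and $e_{k+l}(K+K')\le e_k(K)+e_l(K')$. A ball of radius $R$ in $\mathbb R^d$ has an $\eta$-net with at most $(1+2R/\eta)^d$ points. The function $\Lambda$ is increasing, with $\Lambda(m)\ge m$ and $\Lambda(2m)\lesssim\Lambda(m)$.

We use two results from convex geometry.

**Slicing theorem** (Klartag and Lehec, 2025, Eqs. (5)–(6)). An even log-concave probability density $f$ on $\mathbb R^d$ with covariance $\Sigma$ satisfies $f(0)^{1/d}(\det\Sigma)^{1/(2d)}\le C$, where $C$ is universal.

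**Regular ellipsoids** (Pisier, 1989, Chapter 7). For $0<\alpha<2$ and each symmetric convex body $K\subset\mathbb R^d$, there is a centred ellipsoid $\mathcal E$ with two properties. For every $x\ge1$, $K$ is covered by at most $\exp(C_\alpha d/x^\alpha)$ translates of $x\mathcal E$. Also, $\mathcal E$ is covered by at most $\exp(C_\alpha d)$ translates of $K$.

### 5.1. Proof of Theorem 2.2

The first lemma treats convex sets of limited dimension. Its random vector follows the construction of Hardt and Talwar (2010). The point is that one vector controls all $m$ projections, so that their second moments can be added.

**Lemma 5.1.** *Let $\beta>1/2$ and $r\in\mathbb N$. If $K$ is compact, symmetric, of type II and of dimension at most $mr$, then*
$$\sum_{j=1}^m e_{3r}(P_jK)^2\lesssim\psi(m)^2r^{-2\beta}.$$

*Proof.* Assume $K\ne\{0\}$ and put $K':=K\cap r^{-\beta}B$. Since $K$ is covered by at most $e^r$ balls of radius $r^{-\beta}$, and $K-K=2K$, it is covered by at most $e^r$ translates of $2K'$. We construct a random vector $Z$ such that
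$$\mathbb E|Z|^2\lesssim\psi(m)^2r^{-2\beta},\qquad \mathbb P(Z+x\in A)\le e^r\,\mathbb P(Z\in A)\tag{4}$$
for all $x\in K'$ and all Borel sets $A$.

Start with $E_0:=\operatorname{span}K'$. Suppose $E_i$ has dimension $d_i>r$. Let $\|\cdot\|_{(i)}$ be the norm on $E_i$ with unit ball $Q_{E_i}K'$, and let $X_i$ have density proportional to $\exp(-\|x\|_{(i)})$ on $E_i$. Let $E_{i+1}$ be spanned by the leading $d_{i+1}:=\lceil d_i/2\rceil$ eigenvectors of the covariance of $X_i$. Put $G_i:=E_i\ominus E_{i+1}$ and $Y_i:=Q_{G_i}X_i$.

The density $f$ of $Q_{E_{i+1}}X_i$ is even and log-concave, so it is largest at zero. The variable $\|X_i\|_{(i)}$ has a gamma distribution with mean $d_i$. Markov's inequality therefore gives
$$\tfrac12\le f(0)\operatorname{vol}(2d_iQ_{E_{i+1}}K').$$
The set $Q_{E_{i+1}}K'$ is covered by at most $e^{d_{i+1}}$ balls of radius $d_{i+1}^{-\beta}$, and the unit ball of $\mathbb R^d$ has volume at most $(C/\sqrt d)^d$. Hence $f(0)^{-1/d_{i+1}}\lesssim d_i^{1/2-\beta}$. By the slicing theorem, the geometric mean of the leading $d_{i+1}$ eigenvalues is $\lesssim d_i^{1-2\beta}$. The remaining eigenvalues are no larger, so
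$$\mathbb E|Y_i|^2\lesssim d_i^{2-2\beta}.$$

Stop at the first index $i$ with $d_i\le r$. For this index put $G_i:=E_i$ and $\|x\|_{(i)}:=r^\beta|x|$, and let $Y_i=X_i$ have density proportional to $\exp(-\|x\|_{(i)})$ on $E_i$. Then $\mathbb E|Y_i|^2=d_i(d_i+1)r^{-2\beta}\le2r^{2-2\beta}$.

Take the $X_i$ independent, and define
$$b_i:=\max(d_i,r)^{(2-2\beta)/3},\qquad a_i:=\frac{rb_i}{\sum_l b_l},\qquad Z:=\sum_i\frac{Y_i}{a_i}.$$
The spaces $G_i$ form an orthogonal decomposition of $E_0$, and each interval $(2^lr,2^{l+1}r]$ contains at most one $d_i$. Consequently
$$\mathbb E|Z|^2\lesssim\sum_i\frac{b_i^3}{a_i^2}=r^{-2}\Big(\sum_i b_i\Big)^3\lesssim r^{-2\beta}\Big(\sum_{l=0}^{\lceil\log_2m\rceil}2^{l(2-2\beta)/3}\Big)^3.$$
The last cube is of order $m^{2-2\beta}$, $L^3$ or $1$, according as $\beta<1$, $\beta=1$ or $\beta>1$. In each case this is $\psi(m)^2$.

For $x\in K'$ we have $\|Q_{E_i}x\|_{(i)}\le1$. Shifting $X_i/a_i$ by $Q_{E_i}x$ thus multiplies its density by at most $e^{a_i}$. After projection onto $G_i$, the law of $Y_i/a_i+Q_{G_i}x$ is at most $e^{a_i}$ times that of $Y_i/a_i$. Since $\sum_i a_i=r$, independence completes the proof of (4).

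Now put $\eta_j^2:=\mathbb E|P_jZ|^2$, so that $\sum_j\eta_j^2\le\mathbb E|Z|^2$. Suppose $x_1,\dots,x_M\in K'$ have images under $P_j$ at mutual distances greater than $4\eta_j$. The events $\{|P_j(Z-x_l)|\le2\eta_j\}$ are disjoint. By (4) and Markov's inequality, each has probability at least
$$e^{-r}\,\mathbb P(|P_jZ|\le2\eta_j)\ge\tfrac34e^{-r}.$$
Hence $M\le e^{2r}$ and $e_{2r}(P_jK')\le4\eta_j$. It follows that $e_{3r}(P_jK)\le8\eta_j$. Squaring and summing proves the lemma. ∎

The second lemma, a variant of the halving argument of Milman and Pisier (1987), removes the restriction on the dimension. Let $u_d(K):=\sup_A e_{3d}(AK)$, where $A$ ranges over linear contractions into $\mathbb R^d$.

**Lemma 5.2.** *For $\gamma>1/2$ there is $C_\gamma$ such that every finite-dimensional, compact, symmetric convex set $K$ satisfies*
$$e_{C_\gamma r}(K)\le C_\gamma\sum_{i\ge0}2^{\gamma i}u_{2^ir}(K),\qquad r\in\mathbb N.$$

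*Proof.* Constants in this proof depend on $\gamma$. Fix $\alpha\in(1/\gamma,2)$ and embed $K$ isometrically in $E_T:=\mathbb R^{2^Tr}$ for some $T$. We prove the bound using only the terms $i\le T$. Adding $\eta B$ to $K$ changes each $u_d$ by at most $\eta$, so we may assume that $K$ has nonempty interior.

Suppose that $i\ge1$ and that $E_i$, of dimension $2d=2^ir$, has been chosen. Let $\mathcal E$ be the regular ellipsoid of $Q_{E_i}K$. Let $E_{i-1}$ be the span of its $d$ longest axes, and let $\lambda$ be the length of the shortest of these $d$ semi-axes.

The set $Q_{E_{i-1}}\mathcal E$ contains a $d$-dimensional ball of radius $\lambda$. It is covered by $e^{Cd}$ translates of $Q_{E_{i-1}}K$, and hence by $e^{(C+3)d}$ balls of any radius greater than $u_d(K)$. Comparing volumes gives $\lambda\lesssim u_d(K)$.

The projection of $\mathcal E$ onto $E_i\ominus E_{i-1}$ lies in $\lambda B$. Taking $x=2^{\gamma i}$ in Pisier's theorem, we get
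$$e_{k_i}(Q_{E_i\ominus E_{i-1}}K)\lesssim2^{\gamma i}u_{2^{i-1}r}(K),\qquad k_i:=C_\alpha r\,2^{i(1-\alpha\gamma)}.$$
Finally, $e_{3r}(Q_{E_0}K)\le u_r(K)$. The set $K$ is contained in the sum of these projections, and $\sum_i k_i\lesssim r$. ∎

We now prove (3). By monotonicity in $k$, it suffices to treat $k=Cr$, $r\in\mathbb N$, for one constant $C$.

*Type I, and type II with $\beta\le1/2$.* Here $\psi(m)=\sqrt m$, and (3) follows from $e_k(P_jK)\le k^{-\beta}$. This is the argument of Lauer (2020, Lemma 1).

*Type II with $\beta>1/2$.* The set $2^{-1-\beta}(K-K)$ is again of type II, and $K$ lies in a translate of $K-K$. We may therefore take $K$ symmetric. As $K$ is totally bounded, it is approximated in Hausdorff distance by symmetric polytopes contained in it, so we may take it to be such a polytope.

Fix $d\in\mathbb N$ and contractions $A_1,\dots,A_m$ into $\mathbb R^d$. Let $Q_j$ be the projection onto the range of $P_jA_j^*$. Then $A_jP_j=A_jQ_j$, the $Q_j$ are mutually orthogonal, and $Q:=\sum_jQ_j$ has rank at most $md$. Apply Lemma 5.1 to $QK$ and the $Q_j$, and take the supremum over the $A_j$. This gives
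$$\sum_j u_d(P_jK)^2\lesssim\psi(m)^2d^{-2\beta}.$$
Fix $\gamma\in(1/2,\beta)$. Lemma 5.2 and Minkowski's inequality yield
$$\Big(\sum_j e_{C_\gamma r}(P_jK)^2\Big)^{1/2}\lesssim\sum_{i\ge0}2^{\gamma i}\psi(m)(2^ir)^{-\beta}\lesssim\psi(m)r^{-\beta}.$$

*Type III.* We first recall that a finite-rank operator $A$ satisfies
$$e_r(AB)\le3\rho,\qquad \rho:=\|A\|_{\rm HS}/\sqrt r.\tag{5}$$
Indeed, suppose $A\neq 0$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be its singular values, so that $\lambda_i\le\rho$ for $i\ge r$. Let $\mathcal E\subset\mathbb R^r$ have semi-axes $\lambda_1,\dots,\lambda_r$. Then $\mathcal E+\rho B$ lies in the ellipsoid with semi-axes $(2\lambda_i^2+2\rho^2)^{1/2}$. By volume, a $2\rho$-separated subset of $\mathcal E$ has at most $\prod_{i\le r}(2+2\lambda_i^2/\rho^2)^{1/2}\le(2e)^{r/2}\le e^r$ points. The remaining axes contribute an error of at most $\rho$, which proves (5).

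The set $K$ is covered by at most $e^r$ translates of $K':=(K-K)\cap2r^{-\beta}B$. Put $r_i:=2^ir$ for $0\le i\le\lceil\log_2m\rceil$. Let $Q_0$ project onto $V_r$, and let $Q_i$ project onto $V_{r_i}\ominus V_{r_{i-1}}$ for $i\ge1$. For $x\in K'$,
$$|Q_ix|\le2^{1+\beta}r_i^{-\beta},\qquad\Big|x-\sum_iQ_ix\Big|\le2(mr)^{-\beta}.$$
Put
$$R:=\sum_i r_i^{1/2-\beta},\qquad w_i:=\frac{r_i^{1/2-\beta}}R,\qquad A:=2^{1+\beta}\sum_i r_i^{-\beta}w_i^{-1/2}Q_i.$$
Since $\sum_i w_i=1$, we have $K'\subset AB+2(mr)^{-\beta}B$. Also $\|A\|_{\rm HS}\lesssim R\lesssim\psi(m)r^{1/2-\beta}$. Applying (5) to each $P_jA$ gives
$$\sum_j e_{2r}(P_jK)^2\lesssim\frac1r\sum_j\|P_jA\|_{\rm HS}^2+m(mr)^{-2\beta}\lesssim\psi(m)^2r^{-2\beta}.\qquad∎$$

### 5.2. Proof of Theorem 2.1(a)

One ball suffices if $\varepsilon\ge1$, so let $\varepsilon<1$. Put $M:=\lceil48m/\varepsilon^2\rceil$. If the norm is $\|\cdot\|_n$ and $M>n$, replace $M$ by $n+1$. Round each change-point down to a multiple of $1/M$.

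If $M$ was replaced, rounding changes nothing at the design points. Otherwise it changes the function by at most $2$ on at most $m$ intervals, each of mass at most $3/M$ under the measure defining the norm. The error is therefore at most $(12m/M)^{1/2}\le\varepsilon/2$. The number of rounded partitions is at most $\sum_{p\le m}\binom Mp\le(49e/\varepsilon^2)^m$.

For one such partition, let $P_j$ be multiplication by the indicator of its $j$th interval, with $P_j=0$ for unused indices. Taking products of nets and using Theorem 2.2, we have for $k\ge k_0$
$$e_{mk}\Big(\sum_jP_j\mathcal S\Big)\le\Big(\sum_j e_k(P_j\mathcal S)^2\Big)^{1/2}\lesssim\psi(m)k^{-\beta}.$$
The left side is less than $\varepsilon/2$ for some $k\asymp(\psi(m)/\varepsilon)^{1/\beta}$. Hence
$$\log N(\varepsilon,\mathcal S(\delta),\|\cdot\|)\le mk+m\log(49e/\varepsilon^2)\lesssim\Lambda(m)\varepsilon^{-1/\beta}.\qquad∎$$

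### 5.3. Proof of Theorem 2.1(b) and (c)

If $m'$ is the largest power of two not exceeding $m$, then $\mathcal S(1/m')\subset\mathcal S(\delta)$ and $\Lambda(m')\asymp\Lambda(m)$. In all lower bounds we may therefore assume that $m$ is a power of two.

Fix a $C^\infty$ function $\varphi:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. For $D\in\mathbb N$ put $\varphi_i(t):=\varphi(Dt-i+1)$, $i=1,\dots,D$, and define the cube
$$\mathcal C(D,h):=\Big\{\sum_{i=1}^D\theta_i\varphi_i:|\theta_i|\le h\Big\}.$$
The $\varphi_i$ have disjoint supports. For $\|\cdot\|_2$, and for $\|\cdot\|_n$ with $n\ge4D$,
$$\frac1{4D}\le\|\varphi_i\|^2\le\frac2D.\tag{6}$$

**Lemma 5.3.** *Fix a type, a power of two $m\ge2$, and $0<h\le1$. There are an integer $D\asymp\Lambda(m)h^{-1/\beta}$ and a class $\mathcal S$ with $0\in\mathcal S\subset\mathcal C(D,h)$ such that*
$$\mathcal S(1/m)\supset\mathcal C(D,c_1h),$$
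*where $c_1=c_1(\beta)>0$. The class is of the given type w.r.t. $\|\cdot\|_2$ and w.r.t. every $\|\cdot\|_n$ with $n\ge4D$. For type III, the spaces $V_k$ lie in the span of the $\varphi_i$.*

*Proof.* Choose a set $\mathcal G\subset\mathcal G_*:=\{1,2,4,\dots,m\}$, an index $q$ and radii $\rho_g$ as follows.

| Case | $\mathcal G$ | $q$ | $\rho_g$ |
|---|---|---|---|
| Type I | $\{m\}$ | $0$ | $r^{-\beta}$ |
| Type II, $\beta\le1/2$ | $\{m\}$ | $1$ | $r^{-\beta}$ |
| Type II, $\beta>1/2$ | $\{m\}$, $\mathcal G_*$, $\{1\}$ for $\beta<1$, $=1$, $>1$ | $1$ | $\sqrt g\,(gr)^{-\beta}$ |
| Type III | $\{m\}$, $\mathcal G_*$, $\{1\}$ for $\beta<\frac12$, $=\frac12$, $>\frac12$ | $2$ | $(gr)^{-\beta}$ |

Here
$$\ell:=\#\mathcal G,\qquad r:=\big\lceil(\psi(m)/h)^{1/\beta}/\ell\big\rceil,\qquad D:=m\ell r.$$
In every case $\psi(m)^{1/\beta}\ge\ell$, so $D\asymp\Lambda(m)h^{-1/\beta}$. Substitution shows that
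$$\rho_g\sqrt{g\ell}=h':=\psi(m)(\ell r)^{-\beta}\in[2^{-\beta}h,h]\qquad\text{for all }g\in\mathcal G.\tag{7}$$

*Construction.* For $q=1,2$ define the convex set
$$W_q(g):=\Big\{(\xi_1,\dots,\xi_g)\in(\mathbb R^r)^g:\sum_{b=1}^g(\sqrt r\,|\xi_b|_\infty)^q\le1\Big\}.$$
Let $W_0(g)$ consist of the elements of $W_1(g)$ with at most one nonzero block $\xi_b$. All three sets lie in the Euclidean unit ball.

Label the coordinates of $\mathbb R^D$ by triples $(j,g,a)$, with $j\le m$, $g\in\mathcal G$ and $a\le r$, so that the functions $\varphi_i$ with first label $j$ are supported in $((j-1)/m,j/m]$. Define an isometric embedding $J_g:(\mathbb R^r)^g\to\mathbb R^D$ by
$$(J_g\xi)_{j,g,a}:=\sqrt{g/m}\;\xi_{\lceil jg/m\rceil,a},$$
with zeros in the coordinates whose second label is not $g$. Thus each block is repeated on $m/g$ intervals. Put
$$K_g:=\rho_gJ_gW_q(g),\qquad K:=\sum_{g\in\mathcal G}K_g,\qquad\mathcal S:=\Big\{c_0\sqrt D\sum_i x_i\varphi_i:x\in K\Big\},$$
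where $c_0\le1$ is a small constant.

By (7), all coordinates of points of $K$ are bounded by $h'/\sqrt D$. Conversely, fix $j$ and prescribe any values bounded by $h'/\sqrt D$ for the coordinates with first label $j$. Some point of $K$ has these values: in each $W_q(g)$, use only the block $\lceil jg/m\rceil$. A different point may be used for each $j$. Hence $\mathcal S\subset\mathcal C(D,h)$ and $\mathcal S(1/m)\supset\mathcal C(D,c_0h')$.

For type II, $K$ is convex. For type III, let $V_k$ be the span of the $K_g$ with $2gr\le k$. Its dimension is at most $k$, and every point of $K$ is within $\sum_{2gr>k}(gr)^{-\beta}\lesssim k^{-\beta}$ of it. By (6) and the freedom to choose $c_0$, it remains to prove
$$\log N(\varepsilon,K)\lesssim\varepsilon^{-1/\beta}\qquad\text{for all }\varepsilon>0.\tag{8}$$

*Entropy of one summand.* We need the following block version of the usual estimate for $\ell_1$-balls (cf. Schütt, 1984):
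$$\log N(\eta,W_1(g))\lesssim\eta^{-2}\big[r+\log(1+g\eta^2)\big].\tag{9}$$
It is trivial for $\eta\ge1$. Otherwise put $v:=\lceil\eta^{-2}\rceil$. For $\xi\in W_1(g)$ we have $\sum_b|\xi_b|\le1$, so the integers $v_b:=\lfloor v|\xi_b|\rfloor$ have sum at most $v$.

If $v_b=0$, replace $\xi_b$ by zero. Otherwise replace it by a nearest point in a $(1/v)$-net of the ball of radius $2v_b/v$. Such a net needs at most $(1+4v_b)^r\le5^{rv_b}$ points. In both cases the squared error is at most $|\xi_b|/v$, so the total error is at most $\eta$. There are at most $\binom{g+v}{v}5^{rv}$ approximants, which proves (9).

In the first two rows of the table, $K\subset r^{-\beta}B$ and $r\ge m^{1/(2\beta)}\gtrsim\log(1+m)$. For $\eta<1$, the quantity $\log N(\eta r^{-\beta},K)$ is at most $\log m+r\log(3/\eta)$ in the first row. In the second row it is $\lesssim r\eta^{-2}$ by (9). Both bounds are $\lesssim r\eta^{-1/\beta}$, which gives (8).

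*Summing over $g$.* In the last two rows, $K_g$ has dimension $d:=gr$. For $x\ge1$, the quantity $\log N(xd^{-\beta},K_g)$ is $\lesssim dx^{-2}\log(e+x)$ in the third row, by (9), and it is zero in the fourth. For $x<1$ it is $\lesssim d\log(3/x)$, by refining a cover at $x=1$. Recall that $1/\beta<2$ in the third row. In both rows there are therefore exponents $0<\alpha_0<1/\beta<\alpha_1$, depending only on $\beta$, with
$$\log N(xd^{-\beta},K_g)\lesssim d\min(x^{-\alpha_0},x^{-\alpha_1})\qquad(x>0).$$

Choose $\kappa>0$ with $\alpha_0(\beta+\kappa)<1<\alpha_1(\beta-\kappa)$. Put $k:=\varepsilon^{-1/\beta}$ and cover $K_g$ at radius $\varepsilon\min(d/k,k/d)^\kappa$. Up to a constant factor, the logarithm of the number of balls is at most
$$k(d/k)^{1-\alpha_0(\beta+\kappa)}\quad\text{if }d\le k,\qquad k(d/k)^{1-\alpha_1(\beta-\kappa)}\quad\text{if }d>k.$$
As $g$ runs over powers of two, the radii sum to $O(\varepsilon)$ and these logarithms sum to $O(k)$. This proves (8). ∎

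*Proof of (b).* The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) provides, for $D\ge8$, at least $2^{D/8}$ sign vectors at mutual Hamming distances at least $D/8$. By (6), the corresponding vertices of $\mathcal C(D,c_1h)$ are more than $c_1h/3$ apart. Apply Lemma 5.3 with $h=6\varepsilon/c_1$. If $\varepsilon_0$ is small enough, then $h\le1$ and $D\ge8$, and
$$\log N(\varepsilon,\mathcal S(1/m),\|\cdot\|_2)\gtrsim D\asymp\Lambda(m)\varepsilon^{-1/\beta}.\qquad∎$$

*Proof of (c).* Let $(m_\nu)$ take each value $2,4,8,\dots$ infinitely often. Let $\mathcal S_\nu$ and $D_\nu$ be given by Lemma 5.3 for $(m_\nu,h_\nu)$, where $h_1=1/2$ and, recursively,
$$h_{\nu+1}\le h_\nu/2,\qquad h_{\nu+1}^{-1/(2\beta)}\ge D_1+\dots+D_\nu.$$
Put $\mathcal S^*:=\bigcup_\nu(\mathcal S_1+\dots+\mathcal S_\nu)$. This increasing union consists of $C^\infty$ functions bounded by $1$, and it is convex for type II.

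Given $\varepsilon\le1/2$, let $\nu$ be the last index with $h_\nu\ge\varepsilon$. The summands after the $\nu$th have total norm at most $2\varepsilon$. Sums of the earlier ones lie in the unit ball of the space $U_\nu$ spanned by the cubes $\mathcal C(D_l,1)$, $l<\nu$, and $\dim U_\nu\le\varepsilon^{-1/(2\beta)}$. Hence
$$\log N(4\varepsilon,\mathcal S^*,\|\cdot\|_2)\le\varepsilon^{-1/\beta}+\varepsilon^{-1/(2\beta)}\log(3/\varepsilon)\lesssim\varepsilon^{-1/\beta}.$$

For type III, take $\varepsilon=k^{-\beta}/2$ and add $U_\nu$ to the $k$th sieve space of $\mathcal S_\nu$. The resulting spaces are nested, have dimension $O(k)$, and approximate $\mathcal S^*$ within $2k^{-\beta}$. After reindexing they have dimension at most $k$ and error $O(k^{-\beta})$.

Thus $\mathcal S:=c\mathcal S^*$ is of the required type for a small constant $c$. It contains every $c\mathcal S_\nu$. The proof of (b), applied along the indices with $m_\nu=m$, gives the claim. ∎

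### 5.4. Proof of Theorem 3.1

*Proof of (a).* We use a net prior as in Ghosal et al. (2000), with weights whose square roots are summable as in Walker (2004). For integers $a\ge2$ and $b\ge0$, let $F_{a,b}$ be a maximal subset of $\mathcal S(1/a)$ with mutual $\|\cdot\|_n$-distances greater than $2^{-b}$. Give $s$ prior mass proportional to
$$\pi(s):=\sum_{a,b:\ s\in F_{a,b}}4^{-a-b}(\#F_{a,b})^{-2}.$$
Then $\sum_s\pi(s)^{1/2}\le1$.

The squared loss is at most $4$, so we may assume $\varepsilon_n<1$. In that case $n\varepsilon_n^2=\Lambda(m)\varepsilon_n^{-1/\beta}\ge1$. Take $a=m+1$ and $\varepsilon_n/2<2^{-b}\le\varepsilon_n$. Since $\mathcal S(\delta)\subset\mathcal S(1/a)$, some $s_*\in F_{a,b}$ satisfies $\|s_*-s_0\|_n\le\varepsilon_n$. By Theorem 2.1(a), $-\log\pi(s_*)\lesssim n\varepsilon_n^2$.

Let $p_s$ be the likelihood. The posterior mass of $s$ is at most $1$ and at most $\pi(s)p_s/(\pi(s_*)p_{s_*})$, so it is at most the square root of this ratio. A Gaussian integral gives
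$$P^{(n)}_{s_0}\Big(\frac{p_s}{p_{s_*}}\Big)^{1/2}=\exp\Big\{\frac n{8\sigma^2}\big(\|s-s_*\|_n^2-2\|s-s_0\|_n^2+2\|s_*-s_0\|_n^2\big)\Big\}.$$
Use $\|s-s_*\|_n^2\le\frac32\|s-s_0\|_n^2+3\varepsilon_n^2$ and sum over $s$ to obtain
$$P^{(n)}_{s_0}\Pi\big(\|s-s_0\|_n>x\varepsilon_n\,|\,\mathcal D_n\big)\le\exp\Big\{n\varepsilon_n^2\Big(C-\frac{x^2}{16\sigma^2}\Big)\Big\}.$$
Bounding this probability by $1$ for small $x$ and integrating against $2x\,dx$ proves (a). ∎

*Proof of (b).* Suppose first that $n\ge C\Lambda(m)$ for a large constant $C$. Apply Lemma 5.3 with $h=\varepsilon_n$. Then $D\asymp n\varepsilon_n^2$, and $D\le n/4$ if $C$ is large enough.

We follow Assouad's argument. Let $\omega$ be uniform on $\{-1,1\}^D$, and let the truth be $s_\omega:=c_1h\sum_i\omega_i\varphi_i\in\mathcal S(\delta)$. Let $\hat s$ be any randomized estimator, for example a draw from a posterior, and let $s_{\hat\omega}$ be a vertex nearest to $\hat s$.

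By (6), changing one sign moves the mean of $(y_1,\dots,y_n)$ by a Euclidean distance at most $2c_1h\sqrt{2n/D}\lesssim1$. Hence $\mathbb P(\hat\omega_i\ne\omega_i)\ge c_2$ for each $i$, where $c_2=c_2(\beta,\sigma)>0$. The Hamming distance $H$ between $\hat\omega$ and $\omega$ has mean at least $c_2D$ and is at most $D$, so $\mathbb P(H\ge c_2D/2)\ge c_2/2$. On this event,
$$\|\hat s-s_\omega\|_n\ge\tfrac12\|s_{\hat\omega}-s_\omega\|_n\ge c_1h\sqrt{H/(4D)}\gtrsim\varepsilon_n.$$
Bounding the average over $\omega$ by the supremum proves the claim in this case.

Finally, let $n_0:=C\Lambda(2)$ and suppose $n_0\le n<C\Lambda(m)$. Let $m'$ be the largest power of two with $C\Lambda(m')\le n$. Then $\Lambda(m')\asymp n$ and $\mathcal S(1/m')\subset\mathcal S(\delta)$. The first case, applied to $m'$, gives a lower bound of constant order, which suffices because $\varepsilon_n\le1$. ∎
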